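# Sequential f-DP Auditors Beat Classifiers by at Most Their Memory, up to a Logarithm

Claude

*Autonomous unpublished manuscript*

## Abstract

Most auditors of $f$-Differential Privacy train a classifier and check whether its errors fall below the claimed tradeoff curve. We determine how many mechanism runs a different design can save. We consider finite output spaces and independent runs whose outputs are read one at a time.

Suppose an auditor controls false rejections for all mechanisms that satisfy the claim, detects a family of violations in $n$ runs, and retains at most $s$ bits of information about the mechanism between runs. We prove that, at any fixed significance level, training and testing a single classifier detects the same family in $O(n(s+\log n))$ runs. The bound holds for every claim and every family, and it does not depend on the size of the output space. The training rule need not be computationally efficient.

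The factor $s$ is optimal once $s$ is at least logarithmic. For every claim that is not a pure likelihood-ratio bound, we construct mechanisms with $k$ outputs for which classifiers need $\Omega(k)$ runs, while the best auditor needs $\Theta(\max\{k/s,\sqrt k\})$. If memory is counted in stored bits instead, the two bounds agree up to a factor $\log k$.

## 1 Introduction

A privacy audit is paid for in runs of the audited mechanism, and one run may be the training of an entire model. Kutta, Dunsche, Wei and Zikas [1] reduce this cost with APT, a sequential auditor for $f$-Differential Privacy ($f$-DP) [2]. APT builds a classifier that guesses which of two neighboring databases produced an output. It rejects once upper confidence limits for the classifier's two error rates lie below $f$.

For a given classifier, they argue that APT stops within a logarithmic factor of the best sample size. This comparison leaves out the cost of finding the classifier. It also leaves out auditors that never find one. We ask how far the classifier-based design itself can be improved.

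**Classifier-based auditing.** The same design underlies the fixed-batch auditor of Askin et al. [3] and the recent certificates of Koskela [4]. Shi, Wang and Ma [5] scan a VC class of classifiers, and prove near-matching lower bounds for monotone likelihood ratios. Gilbert and McMillan [6] and Liu and Oh [7] give worst-case lower bounds for testing and estimating approximate DP. For testing $P=Q$, Gerber, Han and Polyanskiy [8] show that classifiers are nearly minimax optimal over several standard classes. Each of these optimality results concerns a specific model. Learning theory has general reductions from refutation to learning [9, 10], but they lose a polynomial factor in the sample size.

**Testing with little memory.** A sequential auditor carries a summary of the past from one run to the next. With a fixed classifier, APT carries two counters. Tradeoffs between memory and samples are known for particular tasks, notably uniformity and closeness testing [11] and distinguishing sampling with and without replacement [12, 13]. We show that one such tradeoff governs every auditing problem in our model. To our knowledge, no earlier result bounds the advantage of a test over classifiers by its memory.

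Our contributions are as follows.

1) We prove a lower bound for all sound sequential auditors on finite output spaces (Theorem 3.1). At a fixed significance level, an auditor with $n$ runs that retains $s$ bits improves on the best classifier audit by at most a factor $O(s+\log n)$. In particular,

   a) a constant number of counters gains at most $O(\log n)$;

   b) a larger gain $K$ requires $\Omega(K)$ bits.

2) We construct a matching example for every claim that is not a pure likelihood-ratio bound (Theorem 4.1). This covers Gaussian DP, the Laplace curve, and $(\varepsilon,\delta)$-DP with $0<\delta<1$. On this example, no choice of training method brings classifiers within a logarithmic factor of the best auditor.

**Paper structure.** Section 2 defines the two kinds of auditor. Section 3 states the lower bound and explains the reduction behind it. Section 4 presents the example. All proofs are in the Appendix.

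## 2 Background

### 2.1 $f$-Differential Privacy

Fix neighboring databases $D,D'$ and a finite output space $\mathcal X$. We identify a mechanism with its pair $\theta=(P,Q)$ of output distributions on $D$ and $D'$, and write $Pu$ for the mean of $u$ under $P$. A classifier $\phi:\mathcal X\to[0,1]$ has errors
$$\alpha_\phi=P\phi,\qquad \beta_\phi=1-Q\phi .$$

A *claim* is a convex, continuous, non-increasing function $f:[0,1]\to[0,1]$ with $f(\alpha)\le1-\alpha$. A classifier *violates* the claim if $\beta_\phi<f(\alpha_\phi)$. The pair *satisfies* the claim if no classifier violates it, a property preserved by post-processing. The pairs on $\mathcal X$ that satisfy the claim form a compact convex set $\mathcal N$.

### 2.2 Sequential auditors and their memory

An *auditor with $n$ runs* has finite-valued states $M_0,\dots,M_n$. At step $t$, the state $M_{t-1}$ selects $D$ or $D'$. The auditor receives one fresh output from $P$ or $Q$ accordingly, and computes $M_t$ from $M_{t-1}$ and that output. The update may be randomized, may depend on $t$, and may use unlimited time and workspace. The verdict is a function of $M_n$. An open-ended auditor is covered by asking whether it has rejected by step $n$.

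**Definition 2.1.** Let $\mathcal F$ be a family of pairs. An auditor

- is *sound* if it rejects each pair in $\mathcal N$ with probability at most $1/3$;
- *detects* $\mathcal F$ if it rejects each pair in $\mathcal F$ with probability at least $2/3$;
- *retains $s$ bits* on $\mathcal F$ if the mutual information $I(\theta;M_t)$ is at most $s$ bits, for every $t$ and every finitely supported prior on $\mathcal F$.

An auditor whose state fits in $s$ bits retains $s$ bits on every family. Our lower bound therefore also applies to storage. Soundness is required on all of $\mathcal N$, so prior knowledge about the mechanism may be used for power but not for validity.

### 2.3 Classifier audits

A *sample pair* consists of independent outputs $X\sim P$ and $Y\sim Q$. Fix a significance level $\gamma\in(0,1/3]$.

**Definition 2.2.** A *classifier audit with budget $N$* trains a classifier on $N$ sample pairs by an arbitrary randomized rule. From $N$ fresh sample pairs it computes upper Clopper–Pearson limits $\alpha^+,\beta^+$ for the two errors, each at level $\gamma/2$. It rejects if $\beta^+<f(\alpha^+)$. We write $N^*_\gamma(\mathcal F)$ for the smallest budget at which some classifier audit detects $\mathcal F$.

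If the trained classifier does not violate the claim, such an audit rejects with probability at most $\gamma$.

We measure the effect size of a classifier in the Hellinger distance $h(p,q)=\|\sqrt p-\sqrt q\|_2$. Put
$$p(\alpha,\beta)=\tfrac12(\alpha,1-\alpha,\beta,1-\beta),\qquad \mathcal K=\{p(\alpha,\beta):\beta\ge f(\alpha)\}.$$
For a distribution $p$ on four points, let $m(p)=\min_{q\in\mathcal K}h(p,q)$. The *margin* of $\phi$ is $m(p(\alpha_\phi,\beta_\phi))$. It is a variance-adjusted counterpart of the diagonal distance used for tuning in [1].

## 3 Methodology

### 3.1 A lower bound for all sequential auditors

**Theorem 3.1.** There is a universal constant $C$ with the following property. Let $f$ be a claim and $\mathcal F$ a family of pairs on a finite output space. Suppose that a sound auditor with $n\ge2$ runs detects $\mathcal F$ and retains $s$ bits on it. Then:

a) Some training rule uses at most $Cn(s+\log n)$ sample pairs and, for every pair in $\mathcal F$, returns with probability at least $0.9$ a classifier of margin at least $(Cn\log n)^{-1/2}$.

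b) For every $\gamma\in(0,1/3]$,
$$N^*_\gamma(\mathcal F)\le Cn\big(s+\log n\cdot\log(1/\gamma)\big).$$

For fixed $\gamma$, part b) is the lower bound
$$n=\Omega\!\left(\frac{N^*_\gamma(\mathcal F)}{s+\log n}\right).$$
Thus any lower bound for learning a violating classifier becomes a memory–sample lower bound for all sound auditors. For a given auditor with $s$ bits of storage, one may take $\mathcal F$ to be the set of all pairs it detects.

**Remark 3.2.** The classifier in part a) also works with the confidence limits of APT. Supply it to APT as a fixed classifier, with critical value $q$ and a burn-in equal to a sufficiently large multiple of $(1+q^2)n\log n$. If the first check occurs within twice the burn-in, APT rejects there with probability at least $2/3$ (Appendix A.4).

### 3.2 From an auditor to a classifier

By the minimax theorem, it suffices to train well on average over an arbitrary prior on $\mathcal F$. Algorithm 1 does this. It never runs the auditor, which appears only in the analysis.

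> **Algorithm 1: Training under a prior**
>
> 1. Draw $N$ sample pairs. For $j=0,\dots,N-1$, let $\bar\theta_j$ be the posterior mean of $(P,Q)$ given the first $j$ of them.
> 2. Let $\phi_j$ be a $\{0,1\}$-valued classifier with the largest margin under $\bar\theta_j$.
> 3. Draw $N$ further sample pairs and compute the empirical margin $\hat m_j$ of each $\phi_j$.
> 4. Return $\phi_j$ with probability proportional to $\hat m_j^2$ (or $\phi_0$ if all $\hat m_j$ vanish).

The central observation is that a state with $s$ bits of information about $\theta$ can improve the prediction of $N$ successive samples by at most $s$ bits in total. After a random number $j<N$ of training pairs, the state therefore says almost nothing new about the next output. When $N\gg ns$, the auditor cannot tell the real mechanism from $\bar\theta_j$, so it must reject $\bar\theta_j$ too (Lemma A.1).

Soundness then places $\bar\theta_j$ far from $\mathcal N$. A single classifier exhibits this distance up to a logarithmic factor (Lemma A.2).

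A large margin under a posterior mean need not be a large margin under the true pair, because it could come from an unlikely mechanism. We show that this cannot persist along the whole training sequence (Lemma A.3). Step 4 then selects a good classifier without a union bound over $j$.

Several ingredients have precedents. Conditioning on a random number of samples is the device behind correlation rounding [14] and information-theoretic de Finetti theorems [15]. Step-by-step accounting of a streaming algorithm's information appears in [11, 12]. Logarithmic losses from binary quantization are known for simple hypotheses [16], and Lemma A.2 bounds this loss for the composite hypothesis $\mathcal N$. Lemma A.3 uses a penalized form of the Le Cam–Birgé test [17].

**Limitations.** The training rule is only shown to exist, and we bound neither its running time nor its memory. The model assumes independent runs, so it does not cover dependent canaries within one run. We do not claim that the additive $\log n$ is necessary for every claim.

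## 4 A Matching Example

It is convenient to turn the tradeoff diagram by $45^\circ$. With $R=(P+Q)/2$, put
$$x_\phi=R\phi,\qquad y_\phi=\tfrac12(Q-P)\phi ,$$
so that $\alpha_\phi=x_\phi-y_\phi$ and $\beta_\phi=1-x_\phi-y_\phi$. The *profile* of $f$ is
$$\Lambda_f(x)=\max\{y\in[0,\min(x,1-x)]:\ 1-x-y\ge f(x-y)\}.$$
It is concave and $1$-Lipschitz, and it vanishes at $0$ and $1$. A classifier violates the claim exactly when $y_\phi>\Lambda_f(x_\phi)$.

We call a claim *pure* if its profile consists of at most two line segments. Such claims only bound the likelihood ratio, as $(\varepsilon,0)$-DP does. The Gaussian and Laplace curves with positive parameter are not pure, and neither is $(\varepsilon,\delta)$-DP with $0<\delta<1$.

**Theorem 4.1.** Let $f$ be a claim that is not pure. For all sufficiently large $k$ there is a family $\mathcal F_k$ of pairs on $\{1,\dots,k\}$ with the following properties. All constants depend only on $f$.

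a) For a suitable random member of $\mathcal F_k$, every training rule with at most $ck$ sample pairs returns a violating classifier with probability at most $e^{-ck}$. Hence $N^*_\gamma(\mathcal F_k)\ge ck$ for all $\gamma\le1/3$.

b) For each integer $2\le b\le\sqrt k$, some sound auditor detects $\mathcal F_k$ in $O(k/b)$ runs. It retains $b+O(\log k)$ bits on $\mathcal F_k$, and its state fits in $O(b\log k)$ bits.

c) For $s\ge C\log k$, the least number of runs of a sound auditor that detects $\mathcal F_k$ and retains $s$ bits on it is $\Theta(\max\{k/s,\sqrt k\})$.

So at fixed $\gamma$, Theorem 3.1 is tight up to a constant for $C\log k\le s\le\sqrt k$. For stored bits, a gap of a factor $\log k$ remains. We leave tightness for pure claims open.

**Mechanisms.** Each output $i$ has a public vector $z_i\in\mathbb R^r$, where $r$ is a small multiple of $k$. We also fix a profile $\Lambda$ that leaks more than $\Lambda_f$ allows. A hidden unit vector $w$ ranks the outputs by decreasing $\langle z_i,w\rangle$, with ties broken by index. If output $i$ has rank $\ell$, set
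$$d_i=k\Big[\Lambda\big(\tfrac\ell k\big)-\Lambda\big(\tfrac{\ell-1}k\big)\Big],\qquad P_w(i)=\frac{1-d_i}k,\qquad Q_w(i)=\frac{1+d_i}k. \tag{1}$$
The family $\mathcal F_k$ consists of all pairs $(P_w,Q_w)$.

**The auditor.** Algorithm 2 estimates the length of the mean shift of $z_i$ between $P$ and $Q$, without estimating its direction. The constants $\epsilon$ and $\Gamma_f$ are fixed in Appendix B.

> **Algorithm 2: Block auditor**
>
> 1. In each run, draw a fair sign $B$. Run the mechanism on $D$ if $B=-1$ and on $D'$ otherwise, and call the output $I$.
> 2. Group the runs into blocks of length $b$, and store only the current block.
> 3. Over all pairs of runs $(I,B),(I',B')$ in a common block, accumulate the average $U_1$ of $k\mathbf 1\{I=I'\}$ and the average $U_2$ of $BB'\langle z_I,z_{I'}\rangle$.
> 4. Reject if $U_1\le1+\epsilon^2/2$ and $U_2\ge(\Gamma_f+4\epsilon)^2$.

**Interpretation.** A long mean shift alone does not prove a violation, since a private mechanism could produce it through a few outputs with extreme projections. The collision statistic $U_1$ excludes this. If $R$ is nearly uniform, every projection of $z_I$ is nearly Gaussian, and the claim then limits the shift in all directions at once.

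Collision tests go back to Goldreich and Ron [18], and low-memory versions appear in [11]. Kong and Valiant [19] estimate signal strength without learning its direction, under distributional assumptions. Our auditor checks the assumption it needs from the data. The vectors that make this possible come from Milman's proof of Dvoretzky's theorem [20].

Refitting does not avoid part a). By a union bound, with high probability none of the classifiers that APT builds during its first $ck$ steps violates the claim, and by convexity no average of them does.

## Ethical Considerations

This work is theoretical and uses no personal data. Theorem 4.1 shows that a failed attack is weak evidence of privacy, even when the same runs suffice to prove a violation.

## A Proofs and Technical Details

Logarithms and divergences are in natural units. We use the standard inequalities
$$\mathrm{TV}\le h,\qquad h^2\le\mathrm{KL},\qquad h^2\le\chi^2,\qquad \mathrm{TV}^2\le\mathrm{KL}/2.$$
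The function $h^2$ is jointly convex and subadditive over products. The margin $m$ is $1$-Lipschitz with respect to $h$, and $m^2$ is convex because $\mathcal K$ is convex.

Let $F(\theta)$ be the auditor's rejection probability. Draw $\theta$ from a finitely supported prior on $\mathcal F$. Let $T_j=(X_i,Y_i)_{i\le j}$ be the first $j$ training pairs, and put $\bar\theta_j=(\bar P_j,\bar Q_j)=\mathbb E[\theta\mid T_j]$.

### A.1 The auditor rejects the posterior mean

**Lemma A.1.** If an auditor with $n$ runs retains $s$ bits on $\mathcal F$, then
$$\frac1N\sum_{j<N}\mathbb EF(\bar\theta_j)\ \ge\ \mathbb EF(\theta)-\sqrt{ns/N}.$$

*Proof.* Run the auditor on $\theta$, independently of the training data given $\theta$. Let $\lambda_{j,t}$ be the conditional law of $M_t$ given $T_j$. Let $\bar\lambda_{j,t}$ be the law of its state at step $t$ when it is run on the fixed pair $\bar\theta_j$. The two laws agree at $t=0$.

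Given $(M_{t-1},T_j)$, the auditor's next output has the same law as $X_{j+1}$ or $Y_{j+1}$, according to the database selected. In the run on $\bar\theta_j$, it has law $\bar P_j$ or $\bar Q_j$. Both runs use the same update. Data processing and the chain rule therefore give
$$\begin{aligned}
&\mathbb E\,\mathrm{KL}(\lambda_{j,t}\|\bar\lambda_{j,t})-\mathbb E\,\mathrm{KL}(\lambda_{j,t-1}\|\bar\lambda_{j,t-1})\\
&\qquad\le I(X_{j+1};M_{t-1}\mid T_j)+I(Y_{j+1};M_{t-1}\mid T_j)\\
&\qquad\le2I(X_{j+1},Y_{j+1};M_{t-1}\mid T_j).
\end{aligned}$$
Summed over $j<N$, the right side equals $2I(T_N;M_{t-1})$. By conditional independence, this is at most $2I(\theta;M_{t-1})\le2s$. Summing over $t$ gives
$$\frac1N\sum_{j<N}\mathbb E\,\mathrm{KL}(\lambda_{j,n}\|\bar\lambda_{j,n})\le\frac{2ns}N .$$
The rejection probability under $\lambda_{j,n}$ has mean $\mathbb EF(\theta)$, and under $\bar\lambda_{j,n}$ it equals $F(\bar\theta_j)$. The inequalities of Pinsker and Jensen finish the proof. ∎

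### A.2 One classifier exhibits the distance to the claim

**Lemma A.2.** Let $0<\rho\le1$. If every $\{0,1\}$-valued classifier has margin at most $\rho$ under $(P,Q)$, then some $(P',Q')\in\mathcal N$ satisfies
$$h^2(P,P')+h^2(Q,Q')\le1000\rho^2\log(3/\rho).$$

*Proof.* **Step 1: a bounded separating function.** Let $(P',Q')$ minimize
$$g_0=\sum_z\frac{(P(z)-P'(z))^2}{P(z)+P'(z)}+\sum_z\frac{(Q(z)-Q'(z))^2}{Q(z)+Q'(z)}$$
over $\mathcal N$, with $0/0=0$. Since $g_0$ dominates $h^2(P,P')+h^2(Q,Q')$, it suffices to bound $g_0$.

Put $a=(P-P')/(P+P')$, with $a=-1$ where $P=0$, and $u=2a+a^2\in[-1,3]$. Define $v$ from $Q,Q'$ in the same way. The gradient of the objective at the minimizer is $-(u,v)$. Hence
$$V^*:=P'u+Q'v=\max_{(P'',Q'')\in\mathcal N}(P''u+Q''v).$$
We have $(P-P')u=\sum_z(P+P')a^2(2+a)$ and $u^2\le9a^2$, and likewise for $v$. Therefore
$$Pu+Qv-V^*\ge g_0,\qquad Pu^2+Qv^2\le9g_0 .$$

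**Step 2: ordering the outputs.** Let $H$ be the convex hull of the points $(u(z),v(z))$. For each $z$, choose a Pareto-maximal point $(\tilde u(z),\tilde v(z))$ of $H$ that dominates $(u(z),v(z))$ in both coordinates. Put
$$g=g_0+P(\tilde u-u)+Q(\tilde v-v)\ge g_0 .$$
Since $\tilde u^2-u^2\le6(\tilde u-u)$, and likewise for $v$,
$$P\tilde u+Q\tilde v-V^*\ge g,\qquad P\tilde u^2+Q\tilde v^2\le9g. \tag{2}$$

List the distinct chosen points as $(u_j,v_j)$, $0\le j\le J$, with $u_j$ decreasing and $v_j$ increasing. For $j\ge1$ write $\Delta u_j=u_{j-1}-u_j>0$ and $\Delta v_j=v_j-v_{j-1}>0$. Convexity of $H$ makes $\Delta u_j/\Delta v_j$ non-decreasing in $j$. Let $(\alpha_j,\beta_j)$ be the errors of $\mathbf 1\{\tilde v\ge v_j\}$ under $(P,Q)$. Then
$$P\tilde u+Q\tilde v=u_0+v_0+\sum_j\big[\Delta v_j(1-\beta_j)-\Delta u_j\,\alpha_j\big]. \tag{3}$$

**Step 3: a lower bound on $V^*$.** Let $x_j$ be the smallest maximizer of $\Delta v_j(1-f(x))-\Delta u_j\,x$ on $[0,1]$. The $x_j$ are non-increasing in $j$.

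Consider the uniform law on $[0,1]$ and the law with distribution function $1-f$. As $1-f$ is concave, the Neyman–Pearson lemma shows that this pair has tradeoff curve $f$. Post-process it by mapping $\omega$ to the index $i=\#\{j\ge1:\omega\le x_j\}$, and then to a random output $z$ with $\mathbb E(u(z),v(z))=(u_i,v_i)$. Such an output exists because $(u_i,v_i)\in H$. The resulting pair lies in $\mathcal N$, so
$$V^*\ge u_0+v_0+\sum_j\big[\Delta v_j(1-f(x_j))-\Delta u_j\,x_j\big]. \tag{4}$$

**Step 4: using the margins.** Choose $(\alpha_j',\beta_j')$ with $\beta_j'\ge f(\alpha_j')$ and $h(p(\alpha_j,\beta_j),p(\alpha_j',\beta_j'))\le\rho$. The $j$th summand in (4) is at least $\Delta v_j(1-\beta_j')-\Delta u_j\,\alpha_j'$. So (2)–(4) imply
$$g\le\sum_j\Delta u_j|\alpha_j-\alpha_j'|+\sum_j\Delta v_j|\beta_j-\beta_j'| . \tag{5}$$

Both $|\sqrt{\alpha_j}-\sqrt{\alpha_j'}|$ and $|\sqrt{1-\alpha_j}-\sqrt{1-\alpha_j'}|$ are at most $\sqrt2\rho$. Hence
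$$|\alpha_j-\alpha_j'|\le3\rho\sqrt{\min(\alpha_j,1-\alpha_j)}+2\rho^2 .$$
For $t\in(u_j,u_{j-1})$ we have $\alpha_j=P(\tilde u<t)$, so $\min(\alpha_j,1-\alpha_j)\le P(|\tilde u|\ge|t|)$. Write $L=\log(3/\rho)\ge1$. Splitting the integral at $\rho$, and using Cauchy–Schwarz and (2), we get
$$\begin{aligned}
\sum_j\Delta u_j\sqrt{\min(\alpha_j,1-\alpha_j)}&\le2\int_0^3\sqrt{P(|\tilde u|\ge t)}\,dt\\
&\le2\rho+2\Big(L\int_0^3tP(|\tilde u|\ge t)\,dt\Big)^{1/2}\le2\rho+5\sqrt{gL}.
\end{aligned}$$
Also $\sum_j\Delta u_j\le4$. The second sum in (5) is bounded in the same way. Thus $g\le28\rho^2+30\rho\sqrt{gL}$, which gives $g\le1000\rho^2L$. ∎

### A.3 From posterior margins to true margins

Let $\phi_j$ be a $\{0,1\}$-valued classifier determined by $T_j$. Write $\bar m_j$ for its margin under $\bar\theta_j$, and $m_j$ for its margin under $\theta$.

**Lemma A.3.** With probability at least $0.99$,
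$$\sum_{j<N}m_j^2\ \ge\ \frac12\sum_{j<N}\bar m_j^2-10 .$$

*Proof.* We first show that every distribution $\bar p$ on four points admits a function $e\ge0$, positive on the support of $\bar p$, such that
$$\log p(e)+\log\bar p(1/e)\le m(p)^2-\tfrac12m(\bar p)^2\quad\text{for all }p. \tag{6}$$
Here $p(e)$ is the mean of $e$ under $p$, and $\bar p(1/e)$ is taken over the support of $\bar p$.

Let $p^*$ minimize $\Psi(p)=h^2(p,\bar p)+m(p)^2$. The triangle inequality gives $\Psi(p^*)\ge m(\bar p)^2/2$. For $p_\lambda=(1-\lambda)p^*+\lambda p$, optimality and the convexity of $m^2$ give
$$0\le h^2(p_\lambda,\bar p)-h^2(p^*,\bar p)+\lambda\big(m(p)^2-m(p^*)^2\big).$$
This forces $p^*>0$ on the support of $\bar p$. Otherwise, for $p=\bar p$ and small $\lambda$, the right side would be negative of order $\sqrt\lambda$.

Set $e=\sqrt{\bar p/p^*}$ on that support and $e=0$ elsewhere. Dividing by $\lambda$ and letting $\lambda\downarrow0$ yields
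$$p(e)\le p^*(e)+m(p)^2-m(p^*)^2 .$$
Moreover, $p^*(e)=\bar p(1/e)=1-h^2(p^*,\bar p)/2$. By $\log x\le x-1$, the left side of (6) is at most $m(p)^2-\Psi(p^*)$. This proves (6).

Now, for each $j$, toss a fair coin and evaluate $\phi_j$ on $X_{j+1}$ or $Y_{j+1}$ accordingly. Let $O_j$ record the coin and whether $\phi_j$ erred. Given $\theta$, $T_j$ and the earlier coins, $O_j$ has law $p_j=p(\alpha_{\phi_j},\beta_{\phi_j})$. Given only $T_j$ and the earlier coins, it has law $\bar p_j=\mathbb E[p_j\mid T_j]$. We have $m(p_j)=m_j$ and $m(\bar p_j)=\bar m_j$, and $p_j\ll\bar p_j$ almost surely.

Let $e_j$ be the function attached to $\bar p_j$ in (6), and define
$$L_1=\prod_{j<N}\frac{e_j(O_j)}{p_j(e_j)},\qquad L_2=\prod_{j<N}\frac{1/e_j(O_j)}{\bar p_j(1/e_j)} .$$
Successive conditioning, with $\theta$ for $L_1$ and without it for $L_2$, gives $\mathbb EL_1=\mathbb EL_2=1$. By (6) and Cauchy–Schwarz,
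$$\mathbb E\exp\Big(\frac12\sum_{j<N}\big(\tfrac12\bar m_j^2-m_j^2\big)\Big)\le\mathbb E\sqrt{L_1L_2}\le1 .$$
Markov's inequality finishes the proof, since $e^{-5}<0.01$. ∎

### A.4 Proof of Theorem 3.1

Run a constant number of copies of the auditor one after another, and take a majority vote. This multiplies $n$ by a constant, and the vote counter adds a constant to $s$. We may therefore assume $F\le0.001$ on $\mathcal N$ and $F\ge0.999$ on $\mathcal F$.

Put $\rho^2=c_0/(n\log n)$. For a small enough universal $c_0$, we have $\rho\le1$ and $1000n\rho^2\log(3/\rho)\le1/16$ for all $n\ge2$. Choose $N=O(n(s+\log n))$ with
$$ns/N\le10^{-6},\qquad N\rho^2\ge10^6 .$$
Fix a finitely supported prior and run Algorithm 1.

**Posterior margins.** The auditor reads at most $n$ outputs from each database. If $\bar m_j\le\rho$, then Lemma A.2, subadditivity and $\mathrm{TV}\le h$ give $F(\bar\theta_j)\le0.001+1/4$. So $F(\bar\theta_j)\ge1/2$ implies $\bar m_j>\rho$.

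By Lemma A.1, the average of $1-F(\bar\theta_j)$ over $j$ has mean at most $0.002$. By Markov's inequality, this average is at most $1/4$ with probability at least $0.99$. In that case at least $N/2$ indices satisfy $F(\bar\theta_j)\ge1/2$, and hence $\sum_j\bar m_j^2\ge N\rho^2/2$.

**True margins.** Together with Lemma A.3, this shows that with probability at least $0.98$,
$$\sum_jm_j^2\ge N\rho^2/4-10\ge N\rho^2/5 .$$

**Selection.** Let $\hat p_j$ be the empirical version of $p_j$ in Step 3. From $h^2\le\chi^2$ we get $\mathbb Eh^2(\hat p_j,p_j)\le1/N$, and so $\mathbb E\sum_j(\hat m_j-m_j)^2\le1$. With probability at least $0.99$, the vector $(\hat m_j-m_j)_j$ therefore has Euclidean norm at most $10\le0.01\rho\sqrt N$.

On these events, the vector $(\hat m_j)_j$ has norm at least $0.4\rho\sqrt N$. Its restriction to the indices with $m_j<\rho/20$ has norm at most $0.06\rho\sqrt N$. Step 4 selects such an index with probability at most $0.15^2$. Averaged over the prior, Algorithm 1 thus returns a classifier of margin at least $\rho/20$ with probability at least $0.9$.

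**Removing the prior.** There are finitely many deterministic maps from $2N$ sample pairs to $\{0,1\}$-valued classifiers. Their mixtures form a compact simplex. For each $\theta\in\mathcal F$, the mixtures that succeed on $\theta$ with probability at least $0.9$ form a closed subset. By von Neumann's minimax theorem, any finitely many of these subsets intersect. By compactness, all of them do. This proves part a).

**Testing.** Evaluate the trained classifier on $N'$ fresh sample pairs. Let $p$ and $\hat p$ correspond to its true and empirical errors, and put $p^+=p(\alpha^+,\beta^+)$. With probability at least $0.9$, we have $h^2(\hat p,p)\le10/N'$.

By the Chernoff bound, each Clopper–Pearson limit lies within Bernoulli KL divergence $\log(2/\gamma)/N'$ of the empirical error. Hence $h^2(\hat p,p^+)\le\log(2/\gamma)/N'$.

Suppose that $m(p)\ge\rho/20$ and that $N'$ is at least a large multiple of $\rho^{-2}\log(1/\gamma)$. Then $m(p^+)>0$, which means $\beta^+<f(\alpha^+)$. The audit therefore rejects with probability at least $0.81$. Taking the larger of the training and testing sizes as the budget proves part b). ∎

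For Remark 3.2, note that at time $t$ with burn-in $N'$, APT raises an empirical error $\hat\alpha$ by at most
$$q\sqrt{\hat\alpha(1-\hat\alpha)\log(20+t/N')/t}.$$
For $N'\le t\le2N'$, the bound $h^2\le\chi^2$ gives $h^2(\hat p,p^+)\le q^2\log(22)/N'$. The same argument then applies.

## B Theory for the Matching Example

### B.1 Parameters and public vectors

Since $f$ is not pure, there is $x_0\in(0,1/2)$ such that the graph of $\Lambda_f$ over $[x_0,1-x_0]$ is not a union of at most two segments. Let $\Lambda$ equal $\Lambda_f$ outside this interval. Inside it, let $\Lambda$ be the minimum of two supporting lines of $\Lambda_f$, taken at $x_0$ and $1-x_0$.

Then $\Lambda$ is concave and $1$-Lipschitz, with $\Lambda\ge\Lambda_f$ and $\Lambda\ne\Lambda_f$. It vanishes at $0$ and $1$, so (1) defines probability distributions.

Let $G$ be standard normal and $\bar\Phi(t)=\mathbb P(G>t)$. Put
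$$\eta=\min\{\Lambda_f(x_0),\Lambda_f(1-x_0)\},\qquad \Gamma_f=\int_{\mathbb R}\Lambda_f(\bar\Phi(t))\,dt,\qquad \Gamma=\int_{\mathbb R}\Lambda(\bar\Phi(t))\,dt .$$
Then $\eta>0$ and $\Gamma_f<\Gamma<\infty$.

The function $\psi_0=\Lambda'\circ\bar\Phi$ is bounded and has $\mathbb E\psi_0(G)=0$. Choose $L\ge1$ and an $L$-Lipschitz function $\psi$ with $\mathbb E\psi(G)=0$ and $\mathbb E|\psi(G)-\psi_0(G)|\le\eta/4$. Finally, choose $\epsilon\in(0,1]$ with
$$L\epsilon\le\eta/4,\qquad 6\epsilon\le\Gamma-\Gamma_f .$$

For a unit vector $w$, write $\sigma_i=\langle z_i,w\rangle$, and let $\nu_w$ be the empirical law of $\sigma_1,\dots,\sigma_k$. We write $W_1$ for the Wasserstein distance on $\mathbb R$. It equals the $L^1$ distance between distribution functions and is attained by the quantile coupling.

**Lemma B.1.** There is $\delta_0\in(0,1/4]$ such that, for large $k$ and $r=\lfloor\delta_0k\rfloor$, some vectors $z_1,\dots,z_k\in\mathbb R^r$ satisfy:

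- C1) $\frac1k\sum_i\sigma_i^2\le4$ for every unit $w$;
- C2) $W_1(\nu_w,N(0,1))\le\epsilon$ for every unit $w$;
- C3) $\max_i\|z_i\|^2\le k$ and $\sum_{i\ne j}\langle z_i,z_j\rangle^4\le k^4$;
- C4) $\frac1k\sum_i|\mathbb E_w\psi(\sigma_i)|\le\eta/4$, where $w$ is uniform on the unit sphere.

*Proof.* Take independent standard Gaussian vectors. We use two standard facts [21, 22]. An $\ell$-Lipschitz function of a standard Gaussian vector has variance at most $\ell^2$, and exceeds its mean by $t$ with probability at most $e^{-t^2/(2\ell^2)}$. A standard Gaussian $k\times r$ matrix has expected operator norm at most $\sqrt k+\sqrt r$.

These facts give C1 and the first half of C3 with probability tending to one. The sum in C3 has mean at most $3r(r+2)k^2\le k^4/4$, so the second half holds with probability at least $3/4$.

For fixed $w$, the distance in C2 is a $k^{-1/2}$-Lipschitz function of the standard Gaussian vector $(\sigma_i)_i$. Its mean is at most $k^{-1/2}\int\sqrt{\bar\Phi(1-\bar\Phi)}$, which is below $\epsilon/4$ for large $k$. So it exceeds $\epsilon/2$ with probability at most $e^{-k\epsilon^2/32}$.

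Take a union bound over an $\epsilon/4$-net of the sphere of size at most $(1+8/\epsilon)^r$, choosing $\delta_0$ with $\delta_0\log(1+8/\epsilon)\le\epsilon^2/64$. Under C1 the distance is $2$-Lipschitz in $w$. Hence C2 holds with probability tending to one.

The map $z\mapsto\mathbb E_w\psi(\langle z,w\rangle)$ is $L/\sqrt r$-Lipschitz and has Gaussian mean zero. The average in C4 therefore has mean at most $L/\sqrt r$, and C4 holds with probability tending to one. ∎

### B.2 Proof of Theorem 4.1 a)

Under $(P_w,Q_w)$, a classifier has $x_\phi=\frac1k\sum_i\phi(i)$ and $y_\phi=\frac1k\sum_i\phi(i)d_i$. For given $x_\phi$, the value $y_\phi$ is largest when $\phi$ fills the top ranks. Concavity then gives $y_\phi\le\Lambda(x_\phi)$. A violating classifier must therefore have $x_\phi\in(x_0,1-x_0)$, and hence $y_\phi>\eta$.

Let $U$ be uniform on $(0,1)$, put $G=\bar\Phi^{-1}(U)$, and let $i$ be the output of rank $\lceil kU\rceil$. Then $d_i=\mathbb E[\psi_0(G)\mid i]$, and $\mathbb E|G-\sigma_i|\le\epsilon$ by C2. Thus, for every $w$,
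$$\frac1k\sum_i|d_i-\psi(\sigma_i)|\le\eta/4+L\epsilon\le\eta/2 .$$

Fix $\phi$ and let $w$ be uniform on the sphere. The function $H(w)=\frac1k\sum_i\phi(i)\psi(\sigma_i)$ is $2L$-Lipschitz by C1, and has mean at most $\eta/4$ by C4. So a violation requires $H(w)-\mathbb EH>\eta/4$.

An $\ell$-Lipschitz function on the unit sphere of $\mathbb R^r$ exceeds its mean by $t$ with probability at most $2e^{-c'rt^2/\ell^2}$, for a universal $c'>0$ [22]. Hence there is $c>0$ such that, for large $k$, each fixed classifier violates the claim with probability at most $e^{-3ck}$.

Since $P_w(i),Q_w(i)\le2/k$, every sequence of $N$ sample pairs has probability at most $4^N$ times its probability under uniform sampling. Under uniform sampling, the trained classifier is independent of $w$. The probability of returning a violating classifier is therefore at most $4^Ne^{-3ck}$, which is at most $e^{-ck}$ for $N\le ck$.

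A classifier audit with such a budget rejects with average probability at most $\gamma+e^{-ck}<2/3$. So it does not detect $\mathcal F_k$. ∎

### B.3 Proof of Theorem 4.1 b) and c)

For an arbitrary pair on $\{1,\dots,k\}$, put
$$\kappa=k\sum_iR(i)^2\ge1,\qquad \xi=\frac12\sum_i(Q(i)-P(i))z_i .$$
The statistics of Algorithm 2 have means $\mathbb EU_1=\kappa$ and $\mathbb EU_2=\|\xi\|^2$.

**Separation of the means.** Since $Q-P$ has total mass zero, every unit $w$ satisfies
$$\langle\xi,w\rangle=\int_{\mathbb R}\tfrac12(Q-P)(\sigma>t)\,dt. \tag{7}$$
For $(P_w,Q_w)$, the integrand equals $\Lambda(\nu_w((t,\infty)))$. By C2 and the Lipschitz property of $\Lambda$, every member of $\mathcal F_k$ has
$$\kappa=1,\qquad\|\xi\|\ge\Gamma-\epsilon\ge\Gamma_f+5\epsilon. \tag{8}$$

For a pair in $\mathcal N$, the integrand in (7) is at most $\Lambda_f(R(\sigma>t))$. By Cauchy–Schwarz and C1, the $W_1$ distance between the law of $\sigma$ under $R$ and $\nu_w$ is at most
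$$\sum_i|R(i)-1/k|\,|\sigma_i|\le2\sqrt{\kappa-1}.$$
So $\langle\xi,w\rangle\le\Gamma_f+\epsilon+2\sqrt{\kappa-1}$ for every $w$. Every pair in $\mathcal N$ therefore has
$$\kappa>1+\epsilon^2\qquad\text{or}\qquad\|\xi\|\le\Gamma_f+3\epsilon. \tag{9}$$

To keep the state small, round the inner products to multiples of $1/k$. This changes $U_2$ by at most $1/k$, which is below $\epsilon^2$ for large $k$. By (8) and (9), a wrong verdict requires one of two events for the unrounded statistics:

- $|U_1-\kappa|\ge\kappa\epsilon^2/4$;
- $\kappa\le2$ and $\big|U_2-\|\xi\|^2\big|\ge\epsilon^2$.

**Variances.** Both statistics average $\langle V,V'\rangle$ over pairs within blocks. For $U_1$, the vector $V$ is $\sqrt k$ times the $I$th standard basis vector. For $U_2$, it is $Bz_I$.

Put $\tau^2=\mathbb E\langle V,V'\rangle^2$, the squared Frobenius norm of $\mathbb EVV^\top$. Then $\mathbb E\langle V,\mathbb EV\rangle^2\le\tau\|\mathbb EV\|^2$. Pairs of runs with no run in common contribute no covariance. Counting the remaining pairs in the $n/b$ independent blocks bounds the variance by
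$$\frac{4\tau\|\mathbb EV\|^2}n+\frac{4\tau^2}{nb}.$$

For $U_1$, we have $\|\mathbb EV\|^2=\kappa$ and $\tau^2=k\kappa$. As $b\le\sqrt k$, this gives $\operatorname{Var}U_1\le8\kappa^2k/(nb)$.

For $U_2$ with $\kappa\le2$, property C1 gives $\|\xi\|^2\le4\kappa\le8$. Cauchy–Schwarz and C3 give
$$\tau^2\le\frac\kappa k\Big[\max_i\|z_i\|^4+\Big(\sum_{i\ne j}\langle z_i,z_j\rangle^4\Big)^{1/2}\Big]\le4k .$$
Hence $\operatorname{Var}U_2\le80k/(nb)$.

By Chebyshev's inequality, the verdict is wrong with probability at most $208k/(nb\epsilon^4)$. Let $n$ be the smallest multiple of $b$ that is at least $624k/(b\epsilon^4)$. Then the error probability is at most $1/3$, and $n=O(k/b)$ because $b\le k/b$.

**Memory.** The state consists of at most $b$ outputs with their signs, the next sign, and two accumulators with $k^{O(1)}$ possible values. It fits in $O(b\log k)$ bits.

Under every member of $\mathcal F_k$, the stored outputs without their signs are independent and uniform. They therefore carry no information about $w$. The rest of the state has at most $b+O(\log k)$ bits of entropy. This proves part b).

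**Optimality.** For the upper bound in part c), take $b=\lfloor\min\{s/2,\sqrt k\}\rfloor$.

For the lower bound, we may assume $2\le n\le k$. Part a) and Theorem 3.1 with $\gamma=1/3$ give $k=O(n(s+\log k))$, so $n=\Omega(k/s)$.

Under every member of $\mathcal F_k$, a transcript of $n$ runs has probability at most $2^n$ times its probability under uniform outputs. Every auditor with $n$ runs thus retains $n$ bits on $\mathcal F_k$. Applying Theorem 3.1 again gives $k=O(n(n+\log n))$, so $n=\Omega(\sqrt k)$. ∎
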